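# A converse convergence theorem, up to logarithmic factors, for the modified BAS method for real absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified BAS (MBAS) method for the real absolute value equation converges when the optimally diagonally scaled norm $\nu$ of $(\alpha I+A)^{-1}$ is less than $1/(1+\alpha)$. In this paper, we prove a converse. Let $N$ be the largest amplification of small errors near solutions without zero components, and let $\mathcal L=\min\{\ln 3n,\ln\ln 16N\}$. If $N<\infty$ and $0\le\alpha<1$, then $\nu\le C\mathcal L^2/(1-\alpha)$, with an absolute constant $C$. If all iteration matrices with frozen signs, zero signs included, have spectral radius at most one, then $\nu\le C(1+\alpha)\mathcal L$ for every $\alpha\ge0$. The proof also shows that, for real matrices and nonrepeated scalar blocks, the diagonal scaling bound exceeds the complex structured singular value by at most the conjectured factor $O(\ln n)$.

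**Keywords:** absolute value equation; iteration method; converse theorem; diagonal scaling; structured singular value

**Mathematics Subject Classification:** 65F10, 15A60, 90C33, 93D09

## 1. Introduction

For the absolute value equation (AVE)

$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\ b\in\mathbb R^n,\tag{1.1}$$

the substitution $y=|x|$ gives the block system

$$\begin{bmatrix}A&-I\\-\hat D&I\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad \hat D=\operatorname{diag}(\operatorname{sign}x).$$

Li and Wu [1] solved it by a block-diagonal and anti-block-diagonal splitting (BAS). Li and Yong [2] used the newest $x$ in the second update, which gives the following method.

**The MBAS method:** Let $\alpha\ge0$ be such that $B=(\alpha I+A)^{-1}$ exists. From $x^{(0)},y^{(0)}\in\mathbb R^n$, compute

$$x^{(k+1)}=B(\alpha x^{(k)}+y^{(k)}+b),\qquad y^{(k+1)}=\frac{|x^{(k+1)}|+\alpha y^{(k)}}{1+\alpha}.\tag{1.2}$$

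By [2, Theorem 2.2], the method converges if $(1+\alpha)\|B\|<1$, where $\|\cdot\|$ is the Euclidean norm. Similar norm conditions underlie the SOR-like method [3] and the NI method [4]; see also the survey [5]. These conditions are only sufficient, and we ask how much they miss.

One loss is evident. Unlike $\|B\|$, the convergence of (1.2) is invariant under positive diagonal similarities. We therefore put, with $\Theta=\operatorname{diag}(\theta)$,

$$\|x\|_\theta=\|e^\Theta x\|,\qquad \|M\|_\theta=\|e^\Theta Me^{-\Theta}\|,\qquad \nu(M)=\inf_{\theta\in\mathbb R^n}\|M\|_\theta .$$

Freezing the signs at $D=\operatorname{diag}(d)$ turns (1.2) into a linear iteration with matrix

$$T(d)=\begin{bmatrix}I&0\\-D&(1+\alpha)I\end{bmatrix}^{-1}\begin{bmatrix}\alpha B&B\\0&\alpha I\end{bmatrix}.\tag{1.3}$$

Every $\sigma\in\{\pm1\}^n$ solves (1.1) for some $b$. Near a solution with sign vector $\sigma$, the error is multiplied by $T(\sigma)$ at each step. Set

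$$N=\sup_{k\ge0,\ \sigma\in\{\pm1\}^n}\|T(\sigma)^k\|,\qquad \mathcal L=\min\{\ln3n,\ \ln\ln16N\}.$$

We call the method *stable* if $N<\infty$. This says exactly that, for every $b$, each solution without zero components gives a Lyapunov stable fixed point of (1.2).

The earlier converse estimates known to us lose a power of $n$. For example, a theorem of Rump [6] gives $\nu(B)\le Cn\max_\sigma\rho(B\operatorname{diag}\sigma)$. The question is close to an old one in robust control. There $\nu$ is the standard upper bound for the structured singular value [7, 8]

$$\mu(M)=\max\{\rho(M\operatorname{diag}z):z\in\mathbb C^n,\ \|z\|_\infty\le1\}.$$

Treil [9] proved that $\nu/\mu$ is unbounded over complex matrices. Logarithmic growth of this ratio is a conjecture usually attributed to Megretski [10]. Exact characterizations are known for time-varying perturbations, in terms of absolute norms [11], and for operator-valued perturbations [12]. Neither type is available in our problem.

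In this paper, we show that a stable MBAS method with $\alpha<1$ satisfies $\nu(B)\le C\mathcal L^2/(1-\alpha)$. If $\rho(T(d))\le1$ for all $d\in\{0,\pm1\}^n$, then $\nu(B)\le C(1+\alpha)\mathcal L$ for every $\alpha\ge0$. Thus, for fixed $\alpha$ and under either hypothesis, the scaled norm condition is necessary up to a factor that is bounded independently of $n$ by a power of $\ln\ln16N$. Both results rest on a theorem about real matrices, which also gives $\nu\le C\ln(3n)\,\mu$.

Section 2 proves this matrix theorem. Section 3 applies it to the MBAS method and to other stationary methods. Section 4 gives two examples, and Section 5 concludes.

## 2. Bounds for the scaled norm

Throughout, $C$ denotes an absolute constant that may change from line to line. Products, moduli and inequalities of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. A seminorm $V$ is *absolute* if $V(p)=V(|p|)$. Such a seminorm is monotone.

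For $Z=\operatorname{diag}(z)$, put $G_M(z)=(I-MZ)^{-1}M$. Since $I-M(Z+W)=(I-MZ)(I-G_M(z)W)$, we have

$$G_{G_M(z)}(w)=G_M(z+w),\qquad G_{hM}(z)=hG_M(hz),\qquad Mx=G_M(z)(x-ZMx).\tag{2.1}$$

The idea is that $\nu(G_M(z))$ must grow at a definite rate when $M$ is real, while subharmonicity limits that rate. The main difficulty is to make the rate independent of $n$.

The first lemma collects known facts: duality [8], Krivine's inequality [13, Theorem 1.f.14], complex interpolation [14] and the two-constants theorem [15].

**Lemma 2.1.** *Let $M\in\mathbb C^{n\times n}$.*

*(i) There is a matrix $X\ne0$, real if $M$ is real, such that the rows of $X$ and $Y=MX$ satisfy $\|Y_k\|\ge\nu(M)\|X_k\|$ for all $k$.*

*(ii) Let $V$ be an absolute norm with $V(Mp)\le\gamma V(p)$ for all $p$. If $\xi_1,\dots,\xi_n$ lie in a complex Hilbert space and $\xi'_j=\sum_kM_{jk}\xi_k$, then $V((\|\xi'_j\|)_j)\le2\gamma V((\|\xi_k\|)_k)$.*

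*(iii) The function $\ln\|M\|_\theta$ is convex in $\theta$. If $H(\lambda)$ is holomorphic and $\theta(\lambda)$ is harmonic, then $\ln\|H(\lambda)\|_{\theta(\lambda)}$ and $\ln\nu(H(\lambda))$ are subharmonic.*

*(iv) Let $\psi$ be subharmonic near the closed unit disc and let $L\ge0$. If $\psi\le L$ on the disc and $\psi\le0$ on $[-1,1]$, then $\psi(\lambda)\le2L|\lambda|$ on the disc.*

*Proof.* (i) Write $\nu=\nu(M)$. The diagonals of $MSM^*-\nu^2S$, for $S\succeq0$ of trace one, form a compact convex set. If it misses $\mathbb R^n_+$, separation gives a positive diagonal $W$ with $M^*WM\prec\nu^2W$. This contradicts the definition of $\nu$. So some $S=XX^*$ gives a nonnegative diagonal. For real $M$ we can use real $S$.

(ii) Take $\omega\ge0$ of dual norm at most one with $\sum_j\omega_j\|\xi'_j\|=V((\|\xi'_j\|)_j)$. The bilinear form with coefficients $\omega_jM_{jk}\|\xi_k\|$ is bounded by $\gamma V((\|\xi_k\|)_k)$ on complex scalars of modulus at most one. By Grothendieck's inequality, it is bounded by twice this number on vectors of norm at most one. Apply this to the normalized $\xi_k$ and $\xi_j'$.

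(iii) Locally $\Theta=\operatorname{Re}\Phi$ with $\Phi$ holomorphic and diagonal. Then $\|H\|_\theta=\|e^\Phi He^{-\Phi}\|$, whose logarithm is subharmonic. Taking $H=M$ and $\theta=\theta_0+(\operatorname{Re}\lambda)\theta_1$ gives convexity.

Convexity and a partition of unity give a selection principle: if $H$ and $h$ are continuous on a compact set and $\ln\nu(H)<h$, then $\ln\|H\|_\theta<h$ for some continuous $\theta$. Apply it on a circle, with $h$ harmonic inside, and extend $\theta$ harmonically. This gives $\ln\nu(H)\le h$ inside. As $\ln\nu(H)$ is upper semicontinuous, it is subharmonic.

(iv) In either half-disc, the harmonic measure of the arc is $\frac2\pi|\arg\frac{1+\lambda}{1-\lambda}|\le2|\lambda|$. □

The next lemma gives rough bounds that also hold for complex matrices.

**Lemma 2.2.** *Let $M\in\mathbb C^{n\times n}$, and let $G_M(z)$ exist for $\|z\|_\infty<1$. Then $\nu(M)\le4n$. If also $\|G_M(z)\|\le N$ there, with $N\ge16$, then $\nu(M)\le32\lceil\log_2N\rceil^3$.*

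*Proof.* Take $X,Y$ from Lemma 2.1(i) and a standard complex Gaussian vector $g$. Each of the $2n$ inequalities

$$|X_kg|\le2\sqrt n\,\|X_k\|,\qquad |Y_kg|\ge\|Y_k\|/(2\sqrt n)$$

fails with probability at most $1/(4n)$. Hence some $x=Xg\ne0$ satisfies $4n|Mx|\ge\nu(M)|x|$. If $\nu(M)>4n$, then $x=ZMx$ with $\|z\|_\infty<1$, which is impossible.

For the second bound, put $k=\lceil\log_2N\rceil$, $h=1/(4k)$ and $G=G_M$. For a matrix $P$, define

$$F_j(P)=\max\|PZ_1P\cdots Z_{j-1}P\|,$$

the maximum being over diagonal contractions. We claim that, for $\|z\|_\infty\le1/4$ and $1\le j<k$,

$$F_{j+1}(G(z))\le\frac{k^2}{h}\Big(1+\max_{\|w\|_\infty\le h}F_j(G(z+w))\Big).\tag{2.2}$$

Choose unit vectors $\xi,\xi'$ and matrices $Z_i=\operatorname{diag}(z^i)$ that attain the left side. For $|\lambda|\le1/2$, put

$$G_\lambda=G(z+\lambda z^j),\qquad u(\lambda)^T=\xi^TG_\lambda Z_1\cdots G_\lambda Z_{j-1},\qquad v(\lambda)=G_\lambda\xi',$$

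where $u=\xi$ if $j=1$. As $v'(0)=G_0Z_jG_0\xi'$, the left side of (2.2) is $|u(0)^Tv'(0)|$. Absorbing phases into $Z_{j-1}$, or into $\xi$, gives $\sum_l|u_l(\lambda)v_l(\lambda)|\le F_j(G_\lambda)$.

Let $\tilde v$ be the Taylor polynomial of $v$ of degree $k^2$. On $|\lambda|=h$, Cauchy's estimates give $\|u\|\,\|v-\tilde v\|\le N^j2^{-k^2}\le1$. Hence $\sum_l|u_l\tilde v_l|\le1+F_j(G_\lambda)$ on this circle.

The geometric mean of $|u_l|$ on the circle is at least $|u_l(0)|$. For a polynomial of degree at most $m$, the modulus of the linear coefficient is at most $m$ times its geometric mean on the unit circle [16]. So the geometric mean of $|\tilde v_l|$ is at least $h|v_l'(0)|/k^2$. The arithmetic–geometric mean inequality now proves (2.2).

Iterating (2.2) gives $F_k(M)\le(8k^3)^{k-1}N\le(16k^3)^k$. Also $F_{i+j}\le F_iF_j$. Therefore, for $\gamma>16k^3$,

$$V(p)=\sup_{j\ge0}\gamma^{-j}\max\|MZ_1\cdots MZ_jp\|$$

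is an absolute norm with $V(Mp)\le\gamma V(p)$. Lemma 2.1(ii), applied to the rows of $X$, gives $\nu(M)\le2\gamma$. □

For the rest of this section, fix

$$s=10^{-3},\qquad\eta=10^{-4},\qquad\varepsilon=10^{-5}.$$

For a real matrix, one scaling can serve many imaginary perturbations at once.

**Lemma 2.3.** *Let $M$ be real. Suppose that $G_M(z)$ exists and $\nu(G_M(z))<e^\varepsilon$ for $\|z\|_\infty\le R$. Let $c,d^1,\dots,d^l\in[-1,1]^n$ satisfy $1+\frac14\sum_a|d^a_k|\le R$ for all $k$. Then there is $\theta$ with*

$$\|G_M(c)\|_\theta\le e^\varepsilon,\qquad\|G_M(c+isd^a)\|_\theta\le e^{\eta/2}\quad(1\le a\le l).$$

*Proof.* Put $H(\zeta)=G_M(c+\frac14\sum_a\zeta_ad^a)$ on the closed unit polydisc of $\mathbb C^l$. The selection principle gives a continuous $\theta(\zeta)$ on the torus with $\|H(\zeta)\|_{\theta(\zeta)}\le e^\varepsilon$. Since $H(\bar\zeta)=\overline{H(\zeta)}$, convexity allows us to assume that $\theta(\bar\zeta)=\theta(\zeta)$.

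Extend $\theta$ by the Poisson integral in each variable. By Lemma 2.1(iii), used in one variable at a time, the bound holds on the whole polydisc. We show that $\theta(0)$ has the required properties.

Restrict $H$ and $\theta$ to the $a$th coordinate axis, and put $t=4s$. Then $H(it)=G_M(c+isd^a)$. For $|\omega|=1$, (2.1) gives $H(it)=(I-H(\omega)\Delta)^{-1}H(\omega)$, where $\Delta$ is diagonal and $\|\Delta\|\le1/2$. Hence $\|H(it)\|_{\theta(\omega)}\le e$.

Because $\theta(it)=\theta(-it)$, we have

$$\theta(it)=\int P(\omega)\theta(\omega)\,d\omega,\qquad P(\omega)=\operatorname{Re}\frac{\omega^2-t^2}{\omega^2+t^2}\le\frac1\kappa,\qquad\kappa=\frac{1-t^2}{1+t^2},$$

where $d\omega$ is normalized arc length. Thus

$$\theta(0)=\kappa\,\theta(it)+\int(1-\kappa P(\omega))\,\theta(\omega)\,d\omega$$

is a convex combination in which the integral has mass $1-\kappa\le32s^2$. By convexity, $\ln\|H(it)\|_{\theta(0)}\le\varepsilon+32s^2\le\eta/2$. □

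The central step is the following dimension-free growth estimate.

**Lemma 2.4.** *There is an absolute constant $R$ with the following property. If $M$ is real, $\nu(M)=1$ and $G_M(z)$ exists for $\|z\|_\infty\le R$, then $\nu(G_M(z))\ge e^\varepsilon$ for some such $z$.*

*Proof.* We take $R=1+mJ/4$, where the absolute positive integers $m$ and $J$ are chosen below. Suppose that $\nu(G_M(z))<e^\varepsilon$ throughout the polydisc.

For a block triangular matrix, $\nu$ is the maximum of its values on the diagonal blocks, and $G_M$ has the same block structure. So we may assume that $M$ is irreducible, counting $1\times1$ matrices as irreducible.

Take real $X,Y$ from Lemma 2.1(i), and put $v_k=\|Y_k\|$. Choose $c\in[-1,1]^n$ so that $U=X-\operatorname{diag}(c)Y$ satisfies $U_k\perp Y_k$ and $\|U_k\|\le v_k$. Put

$$M_0=G_M(c),\qquad H(d)=G_M(c+isd)\quad(d\in[-1,1]^n).$$

By (2.1), $Y=M_0U$, the matrix $M_0$ is irreducible, and

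$$y=H(d)x\iff y=M_0(x+is\,dy).\tag{2.3}$$

*Step 1: an extremal norm.* For an $m$-tuple $x=(x^1,\dots,x^m)$ of vectors in $\mathbb C^n$, write $\langle x\rangle=(\sum_a|x^a|^2)^{1/2}\in\mathbb R^n_+$. A *move with input $p$* consists of directions $d^a\in[-1,1]^n$ and vectors $x^a$ with $\langle x\rangle\le|p|$. Its *output* is $\langle y\rangle$, where $y^a=H(d^a)x^a$.

For an absolute seminorm $V$, let $(\mathcal SV)(p)$ be the largest value of $V$ on outputs of moves with input $p$. Writing $x^a=w^ap$ with $\langle w\rangle\le\mathbf1$ shows that $\mathcal SV$ is an absolute seminorm.

The absolute seminorms with $V(\mathbf1)=1$ form a convex set that is compact under uniform convergence on bounded sets. Schauder's theorem, applied to $V\mapsto(V+\mathcal SV)/(1+\mathcal SV(\mathbf1))$, gives such a $V$ with

$$\mathcal SV=\gamma V$$

for some $\gamma\ge0$. In particular, $V(M_0p)\le\gamma V(p)$. If $V$ vanished on one coordinate vector, irreducibility would make it vanish on all of them. So $V$ is a norm, of the type introduced by Barabanov [17].

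*Step 2: $\gamma\ge e^{3\eta}$ when $m$ is large.* We may assume that $\gamma\le2$. We use Gaussian sampling and truncation, as in the usual proof of Grothendieck's inequality. With independent standard complex Gaussian vectors $g_1,\dots,g_m$, put

$$u^a=\frac{Ug_a}{\sqrt m},\qquad y^a=\frac{Yg_a}{\sqrt m},\qquad d^a=\operatorname{sign}\operatorname{Im}(u^a\overline{y^a}),\qquad x^a=u^a-is\,d^ay^a.$$

Then $y^a=H(d^a)x^a$ by (2.3). The variables $u^a_k$ and $y^a_k$ are independent, since $U_k\perp Y_k$. Two independent standard complex Gaussians satisfy $\mathbb E|\operatorname{Im}(\xi\bar\xi')|=1/2$. Hence, with $\kappa=e^{-4\eta}$,

$$\mathbb E\langle x\rangle_k^2\le\|U_k\|^2-s\|U_k\|v_k+s^2v_k^2\le(1-s+s^2)v_k^2\le\kappa^2v_k^2.$$

Both $\langle x\rangle_k^2$ and $\langle y\rangle_k^2$ have variance at most $Cv_k^4/m$, and $\mathbb E\langle y\rangle_k^2=v_k^2$. It follows that

$$\mathbb E\,(\langle x\rangle_k-\kappa v_k)_+^2\le Cv_k^2/m,\qquad\mathbb E\langle y\rangle\ge(1-C/\sqrt m)\,v.$$

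Split $x^a=\tilde x^a+r^a$ by scaling each coordinate, so that $\langle\tilde x\rangle\le\kappa v$ and $\langle r\rangle=(\langle x\rangle-\kappa v)_+$. Put $f^a=H(d^a)r^a$, $r_*=(\mathbb E\langle r\rangle^2)^{1/2}$ and $f_*=(\mathbb E\langle f\rangle^2)^{1/2}$.

By (2.3), $f^a=M_0(r^a+is\,d^af^a)$. Lemma 2.1(ii), in the space of square integrable random $m$-tuples, gives

$$V(f_*)\le2\gamma\,(V(r_*)+sV(f_*)).$$

Thus $V(f_*)\le CV(v)/\sqrt m$. The move $(d^a,\tilde x^a)$ has input $\kappa v$, so

$$(1-C/\sqrt m)V(v)\le V(\mathbb E\langle y\rangle)\le\gamma\kappa V(v)+V(f_*).$$

Since $v\ne0$, we get $\gamma\kappa\ge1-C/\sqrt m$. Fix $m$ so that the right side is at least $e^{-\eta}$.

*Step 3: a growing sequence of moves.* Put $\delta=\eta^2$ and $q_0=\mathbf1$. We construct outputs $q_t$ with $V(q_{t+1})\ge e^\eta V(q_t)$. Given $q_0,\dots,q_t$, put $S_t=q_0+\dots+q_t$. Then $V(S_t)\le V(q_t)/(1-e^{-\eta})$.

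Take a move $(d^a,x^a)$ with input $e^{-\eta}q_t$ whose output has norm $\gamma e^{-\eta}V(q_t)$. For $\chi\in[0,1]^n$, put $y^a(\chi)=H(\chi d^a)x^a$ and $q(\chi)=\langle y(\chi)\rangle$. By Brouwer's theorem, there is $\chi$ with

$$\chi_k=\min\Big\{1,\Big(\frac{q_k(\chi)}{\delta S_{t,k}}-1\Big)_+\Big\}\qquad(1\le k\le n).$$

Move number $t+1$ is $(\chi d^a,x^a)$, and $q_{t+1}=q(\chi)$. By (2.3),

$$y^a(\mathbf1)-y^a(\chi)=H(d^a)\big[is(\mathbf1-\chi)d^ay^a(\chi)\big].$$

Where $\chi_k<1$, we have $q_{t+1,k}<2\delta S_{t,k}$. So the right side is a move with input $2s\delta S_t$, and

$$V(q_{t+1})\ge\gamma\big(e^{-\eta}V(q_t)-2s\delta V(S_t)\big)\ge\gamma e^{-2\eta}V(q_t)\ge e^\eta V(q_t).$$

Call time $t+1$ *active at $k$* if $\chi_k>0$. At such a time,

$$q_{t+1,k}>\delta S_{t,k},\qquad S_{t+1,k}>(1+\delta)S_{t,k}.\tag{2.4}$$

At all other times, the directions of the move vanish in coordinate $k$.

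*Step 4: the contradiction.* Fix $J$ with $(1+\delta)^{1-J}\le\delta\eta$, and consider the moves $1,\dots,t_*$. In each coordinate $k$, keep the direction entries of the last $J$ active times, and replace those of earlier active times by zero.

If $t_0$ is the last discarded time and $t_1$ is the last active time at $k$, then (2.4) gives $S_{t_0,k}\le\eta q_{t_1,k}$. Therefore

$$\sum_{t\text{ discarded at }k}q_{t,k}^2\le\eta^2\sum_{t=1}^{t_*}q_{t,k}^2.\tag{2.5}$$

At most $mJ$ of the modified directions $\tilde d$ are nonzero in any one coordinate. Lemma 2.3 gives a single $\theta$ with $\|M_0\|_\theta\le e^\varepsilon$ and $\|H(\tilde d)\|_\theta\le e^{\eta/2}$ for all of them.

By (2.3), each relation $y=H(d)x$ in our moves can be rewritten as $y=H(\tilde d)(x+is(d-\tilde d)y)$. Put $E^2=\sum_{t=1}^{t_*}\|q_t\|_\theta^2$. Summing squares and using (2.5), we obtain

$$E\le e^{\eta/2}\big[e^{-\eta}(E+\|\mathbf1\|_\theta)+s\eta E\big].$$

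As $e^{\eta/2}(e^{-\eta}+s\eta)<1$, this gives $\|q_{t_*}\|_\theta\le C\|\mathbf1\|_\theta$.

Finally, $e^{\theta_j-\theta_k}|(M_0)_{jk}|\le e^\varepsilon$ and irreducibility bound $\max\theta-\min\theta$ independently of $t_*$. So $q_{t_*}$ stays bounded as $t_*\to\infty$. This contradicts $V(q_{t_*})\ge e^{\eta t_*}$. □

**Theorem 2.5.** *Let $B\in\mathbb R^{n\times n}$, and let $G_B(z)$ exist for all complex $z$ with $\|z\|_\infty<1$. Then*

$$\nu(B)\le C\ln3n.$$

*If also $\|G_B(z)\|\le N$ for these $z$, with $N\ge16$, then*

$$\nu(B)\le C\ln\ln N.$$

*In particular, every real matrix satisfies $\mu(B)\le\nu(B)\le C\ln(3n)\,\mu(B)$.*

*Proof.* Put $G=G_{B/2}$. By (2.1), Lemma 2.2 applies to $G(z)$ whenever $\|z\|_\infty<1$. Thus $\nu(G(z))\le\Lambda$, where $\Lambda=4n$ in the first case and $\Lambda=32\lceil\log_2N\rceil^3$ in the second. It suffices to prove that $K\le C\ln\Lambda$, where

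$$K=\sup_{x\in(-1,1)^n}(1-\|x\|_\infty)\,\nu(G(x))\in[\nu(B)/2,\Lambda].$$

Assume that $K\ge1$. We recenter as in Zalcman's lemma [18], but only at real points. Choose a real $x$ such that, with $h=1-\|x\|_\infty$, the real matrix $M=hG(x)$ has $\nu(M)\ge Ke^{-\varepsilon/4}$. Then $G_M(w)=hG(x+hw)$. Put $r=\varepsilon/8$ and

$$\psi(w)=\ln\nu(G_M(w))-\ln K-\varepsilon/4.$$

For $\|w\|_\infty\le r$, we have $\psi(w)\le\ln\Lambda$. If such a $w$ is real, then $\nu(G_M(w))\le K/(1-r)$, so $\psi(w)\le0$.

Let $\delta=\varepsilon r/(16\ln\Lambda)$ and $\|w\|_\infty\le\delta$. Apply Lemma 2.1(iii) and (iv) to

$$\lambda\mapsto\psi\Big(\operatorname{Re}w+\frac{\lambda r}{2\delta}\operatorname{Im}w\Big)$$

at $\lambda=2i\delta/r$. This gives $\psi(w)\le\varepsilon/4$, and hence $\nu(G_M(w))\le e^{3\varepsilon/4}\nu(M)$.

Lemma 2.4, applied to $M/\nu(M)$, now forces $\delta\nu(M)<R$. Thus $K\le C\ln\Lambda$. The last assertion follows from $\rho(BZ)\le\|B\|_\theta\|z\|_\infty$ and homogeneity. □

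## 3. The MBAS method

We return to $B=(\alpha I+A)^{-1}$, with $T(d)$, $N$ and $\mathcal L$ as in Section 1. The sufficient condition is that of [2] after a change of variables.

**Theorem 3.1.** *If $(1+\alpha)\nu(B)<1$, then for every $b$ the AVE (1.1) has a unique solution, and the MBAS method converges to it from every starting pair.*

*Proof.* Choose $\theta$ with $\gamma=(1+\alpha)\|B\|_\theta<1$. In the norm $\max\{\|x\|_\theta,\|y\|_\theta\}$, the map (1.2) is a contraction with factor $(\alpha+\gamma)/(1+\alpha)$. Its fixed points are the pairs $(x,|x|)$ for which $x$ solves (1.1). □

For the converse, we must pass from finitely many sign patterns to a complex polydisc. Put

$$\tau(\lambda)=\frac{\lambda}{1+\alpha-\alpha\lambda},\qquad z(\lambda,d)=\alpha\lambda\mathbf1+\tau(\lambda)d.$$

Note that $|\tau(\lambda)|\le|\lambda|$ for $|\lambda|\le1$. A polynomial is *multi-affine* if it has degree at most one in each variable.

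**Lemma 3.2.** *Let $p$ be a multi-affine polynomial and let $0<r\le1/4$. Suppose that $p(z(\lambda,\sigma))\ne0$ for $|\lambda|\le r$ and $\sigma\in\{\pm1\}^n$. Let $\ell(\lambda,\sigma)$ be the logarithm of $p(z(\lambda,\sigma))/p(0)$ that vanishes at $\lambda=0$. If changing one sign changes $\ell$ by at most $8$ on this disc, then*

$$p(z)\ne0\quad\text{for}\quad\|z\|_\infty\le\frac r{16(1+\alpha)}.$$

*Proof.* Assume that $p(0)=1$. Let $g_k$ be the sum of the square-free terms of degree $k$ in the Taylor series of $\ln p$. Using $\sigma_j^2=1$, write the coefficient of $\lambda^k$ in $\ell$ as a multi-affine polynomial $\ell_k(\sigma)$.

Each coordinate of $z(\lambda,\sigma)$ is $O(\lambda)$ and affine in one sign. Therefore $\ell_k$ has degree at most $k$, and its part of degree $k$ is $(1+\alpha)^{-k}g_k$. By Cauchy's estimate, $|\partial_j\ell_k|\le4r^{-k}$ on the sign vectors, and hence on $[-1,1]^n$.

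We extract the top-degree part as in [19]. For $\|w\|_\infty\le1$, the coefficient of $e^{i(k-1)t}$ in $\partial_j\ell_k(\operatorname{Re}(e^{it}w))$ is $2^{1-k}(1+\alpha)^{-k}\partial_jg_k(w)$. So

$$|\partial_jg_k(w)|\le2\big(2(1+\alpha)/r\big)^k.$$

Put $r_0=r/(4(1+\alpha))$ and $F(w)=\exp\sum_kg_k(r_0w)$. By homogeneity of the $g_k$, the functions $h_j=\partial_jF/F$ satisfy $|h_j|\le2$ on the unit polydisc. Moreover, $F(w)$ and $p(r_0w)$ agree modulo $w_1^2,\dots,w_n^2$. Hence

$$p(r_0w)=\Big[\prod_j(1+w_j\partial_j)F\Big](0).$$

Fix $w$ with $\|w\|_\infty\le1/4$, and apply the factors one at a time. Let $F_1$ be the restriction of $(1+w_1\partial_1)F=(1+w_1h_1)F$ to the hyperplane where the first variable is zero. It has no zeros. For $j>1$, the identity $\partial_jh_1=\partial_1h_j$ and the Schwarz–Pick lemma give

$$\Big|\frac{\partial_jF_1}{F_1}\Big|=\Big|h_j+\frac{w_1\,\partial_1h_j}{1+w_1h_1}\Big|\le|h_j|+1-\frac{|h_j|^2}4\le2.$$

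So $F_1$ satisfies the same hypotheses in one variable fewer. Induction gives $p(r_0w)\ne0$. □

**Theorem 3.3.** *Let $A\in\mathbb R^{n\times n}$ and $\alpha\ge0$ be such that $B=(\alpha I+A)^{-1}$ exists.*

*(a) If $\rho(T(d))\le1$ for all $d\in\{0,\pm1\}^n$, then $\nu(B)\le C(1+\alpha)\mathcal L$.*

*(b) If the MBAS method is stable and $\alpha<1$, then $\nu(B)\le C\mathcal L^2/(1-\alpha)$.*

*(c) If the MBAS method is stable, then $\nu(B)\le C(1+\alpha)\mathcal L\ln16N$.*

*Proof.* Put $p(z)=\det(I-BZ)$. From (1.3),

$$\begin{bmatrix}I&0\\-D&(1+\alpha)I\end{bmatrix}(I-\lambda T(d))=\begin{bmatrix}I-\alpha\lambda B&-\lambda B\\-D&(1+\alpha-\alpha\lambda)I\end{bmatrix}.$$

The Schur complement of the lower right block is $I-B\operatorname{diag}z(\lambda,d)$. Hence

$$\det(I-\lambda T(d))=\Big(\frac{1+\alpha-\alpha\lambda}{1+\alpha}\Big)^np(z(\lambda,d)).\tag{3.1}$$

In all three cases, $p(z(\lambda,\sigma))\ne0$ for $|\lambda|<1$ and $\sigma\in\{\pm1\}^n$.

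If $N<\infty$ and $|\lambda|\le1/2$, then $\|(I-\lambda T(\sigma))^{-1}\|\le2N$. The inverse of the left factor above has norm at most $2$, so the inverse of the Schur complement has norm at most $4N$. Also $\|B\|\le N$, since $B$ is a block of $T(\sigma)$. Thus

$$\|G_B(z(\lambda,\sigma))\|\le4N^2\qquad(|\lambda|\le1/2).\tag{3.2}$$

Let $f(\lambda)$ be the change of $\ell(\lambda,\sigma)$ when $\sigma_j$ changes from $-1$ to $1$. In each case we find $r\le1/4$, independent of $j$ and $\sigma$, such that $|f|\le6$ for $|\lambda|\le r$. We use the identity

$$p(z+te_j)=p(z)\big(1-t\,G_B(z)_{jj}\big).\tag{3.3}$$

*Case (a).* Let $d$ be $\sigma$ with its $j$th entry replaced by zero. The function $\phi(\lambda)=\tau(\lambda)G_B(z(\lambda,d))_{jj}$ is holomorphic in the unit disc and vanishes at zero. By (3.1) and (3.3), it omits the values $\pm1$. Montel's theorem gives an absolute $r$ such that $|\phi|\le1/2$ for $|\lambda|\le r$. On this disc, $f=\ln\frac{1-\phi}{1+\phi}$ has modulus less than $2$.

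*Case (c).* By (3.2) and (3.3), $|\operatorname{Re}f|\le\ln5N^2$ for $|\lambda|\le1/2$. As $f(0)=0$, the Borel–Carathéodory inequality gives

$$|f|\le4\ln16N\qquad(|\lambda|\le1/4).\tag{3.4}$$

By the Schwarz lemma, we can take $r=1/(4\ln16N)$.

*Case (b).* The $2n$ eigenvalues of $T(\sigma)$ lie in the closed unit disc, so (3.1) gives $|f|\le4n\ln2\le3n$ for $|\lambda|\le1/2$. Together with (3.4), this yields $\ln|f|\le3\mathcal L$ for $|\lambda|\le1/4$.

For real $\lambda\in(-1,1)$, we have $p(z(\lambda,\sigma))>0$. Letting $\lambda\to1$ shows that $p\ge0$ at the vertices of $[\alpha-1,\alpha+1]^n$, and hence on this whole cube. The cube contains $[-4h,4h]^n$, where $h=(1-\alpha)/4$.

For real $|\lambda|\le h$, we have $\|z(\lambda,\sigma)\|_\infty\le2h$. A nonzero affine function that is nonnegative on $[-4h,4h]$ varies by a factor of at most $3$ on $[-2h,2h]$. Thus $|f|\le\ln3$ on $[-h,h]$. Lemma 2.1(iv) now gives

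$$\ln(|f(\lambda)|/2)\le6\mathcal L|\lambda|/h\qquad(|\lambda|\le h).$$

So we can take $r=h/(6\mathcal L)$.

*Conclusion.* Put $r_1=r/(16(1+\alpha))$. By Lemma 3.2, $G_B(z)$ exists for $\|z\|_\infty\le r_1$.

If $N<\infty$, take unit vectors $\xi,\xi'$ and a complex number $\omega$ with $|\omega|\le1/(8N^2)$. The polynomial

$$\det\begin{bmatrix}I-BZ&B\xi'\\\omega\xi^T&1\end{bmatrix}=p(z)\big(1-\omega\,\xi^TG_B(z)\xi'\big)$$

is multi-affine in $z$. By (3.2), its second factor is within $1/2$ of $1$ at all points $z(\lambda,\sigma)$ with $|\lambda|\le r$. So one sign change alters its logarithm by at most $6+2\ln2<8$. By Lemma 3.2, it has no zeros for $\|z\|_\infty\le r_1$. As $\xi,\xi',\omega$ are arbitrary, $\|G_B(z)\|\le8N^2$ on this polydisc.

Theorem 2.5, applied to $r_1B$, gives $\nu(B)\le C\mathcal L/r_1$. The three values of $r$ give (a), (b) and (c). □

For $\alpha=0$, the MBAS method is the Picard iteration. In this case, fast convergence of all frozen iterations forces global convergence.

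**Corollary 3.4.** *For every nonsingular real $A$,*

$$\nu(A^{-1})\le C\ln(3n)\max_{d\in\{0,\pm1\}^n}\rho(A^{-1}D),\qquad\nu(A^{-1})\le C\ln^2(3n)\max_{d\in\{\pm1\}^n}\rho(A^{-1}D).$$

*If either right side is less than one, then (1.1) is uniquely solvable for every $b$, and the MBAS method with $\alpha=0$ converges globally.*

*Proof.* For $\alpha=0$, we have $\rho(T(d))=\rho(A^{-1}D)$. Apply Theorem 3.3(a) or (b) to $tA$, where $t$ is any number larger than the corresponding maximum. Then use Theorem 3.1. □

The next result covers other stationary methods, with arbitrary matrix parameters and memory. Its hypothesis uses all $d\in[-1,1]^n$, which are the slopes that occur in $|x|-|x^*|=D(x-x^*)$.

**Theorem 3.5.** *Let $A$ be real. Let $\mathcal T(z)$ be a square matrix of any size that is affine in $z\in\mathbb C^n$ and has the eigenvalue $1$ whenever $A-Z$ is singular. Suppose that $0<q<1$ and $\rho(\mathcal T(d))\le q$ for all $d\in[-1,1]^n$. Then $A$ is nonsingular and*

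$$\nu(A^{-1})\le\frac{Cq\ln3n}{1-q}.$$

*Proof.* For $\|w\|_\infty\le1$, the matrix $\zeta\,\mathcal T((\bar w\zeta+w/\zeta)/2)$ is a polynomial in $\zeta$. Its spectral radius is at most $q$ on the unit circle. The spectral radius of a holomorphic matrix is subharmonic [15], so the bound also holds inside.

For $q<t<1$, we conclude that $A-Z$ is nonsingular at $z=(t\bar w+w/t)/2$. These points cover the polydisc of radius $(1/t-t)/2$. Hence $\mu(A^{-1})\le2q/(1-q^2)$, and Theorem 2.5 applies. □

The frozen iteration matrices of the BAS, MBAS, SOR-like and NI methods are affine in $z$. If $Ax=Zx$, each of them fixes $(x,Zx)$. So Theorem 3.5 applies to any of these methods whose frozen matrices satisfy its spectral radius hypothesis.

## 4. Examples

Both examples are exact calculations.

**Example 1.** Let $A=\begin{bmatrix}2&t\\0&2\end{bmatrix}$. Then $\nu(B)=1/(2+\alpha)$, so the MBAS method converges for every $t$ and every $\alpha\ge0$. However, $\|B\|\ge|t|/(2+\alpha)^2$. Thus convergence alone gives no bound on the unscaled norm.

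**Example 2.** Let $n$ be even and $0<\kappa<1$, and let $(A^{-1})_{jk}=\kappa\operatorname{sign}(j-k)$, a matrix of the kind used by Rump [6]. The principal minors of order $l$ of $A^{-1}$ equal $\kappa^l$ for even $l$ and zero for odd $l$. Hence

$$\det(I-A^{-1}D)=\tfrac12\Big[\prod_j(1+\kappa d_j)+\prod_j(1-\kappa d_j)\Big]>0\qquad(d\in[-1,1]^n).$$

So (1.1) is uniquely solvable for every $b$ [5, Theorem 3]. But $A^{-1}$ is skew-symmetric, and $\nu(A^{-1})=\rho(A^{-1})=\kappa\cot(\pi/2n)$ is of order $n$. The hypotheses of Theorem 3.3 therefore cannot be replaced by unique solvability.

## 5. Conclusions

For real matrices and fixed $\alpha$, the diagonally scaled convergence condition of the MBAS method is necessary up to a factor $O(\mathcal L)$ under the frozen-sign test with zero signs. Under stability alone and $\alpha<1$, the factor is $O(\mathcal L^2)$. The underlying matrix theorem gives the conjectured logarithmic bound on $\nu/\mu$ for real matrices with scalar blocks. It also gives a dimension-free, doubly logarithmic bound in terms of the resolvent.

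We have not proved that these factors are sharp, and we do not know whether $\mathcal L$ can be replaced by an absolute constant. The constant $C$ from our proof is far too large for use as a numerical test.

## References

1. C. X. Li, S. L. Wu, Block-diagonal and anti-block-diagonal splitting iteration method for absolute value equation, In: *Simulation tools and techniques*, SIMUtools 2020, **369** (2021), 572–581.
2. C. X. Li, L. Q. Yong, Modified BAS iteration method for absolute value equation, *AIMS Math.*, **7** (2022), 606–616.
3. Y. F. Ke, C. F. Ma, SOR-like iteration method for solving absolute value equations, *Appl. Math. Comput.*, **311** (2017), 195–202.
4. Y. F. Ke, The new iteration algorithm for absolute value equation, *Appl. Math. Lett.*, **99** (2020), 105990.
5. M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P. M. Pardalos, An overview of absolute value equations: From theory to solution methods and challenges, arXiv:2404.06319.
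6. S. M. Rump, Theorems of Perron–Frobenius type for matrices without sign restrictions, *Linear Algebra Appl.*, **266** (1997), 1–42.
7. J. Doyle, Analysis of feedback systems with structured uncertainties, *IEE Proc. D*, **129** (1982), 242–250.
8. A. Packard, J. Doyle, The complex structured singular value, *Automatica*, **29** (1993), 71–109.
9. S. Treil, The gap between complex structured singular value $\mu$ and its upper bound is infinite, preprint. Available from: `https://www.math.brown.edu/~treil/papers/mu/mu1.pdf`.
10. A. Megretski, On the gap between structured singular values and their upper bounds, In: *Proceedings of the 32nd IEEE Conference on Decision and Control*, 1993.
11. S. Friedland, Infimum of a matrix norm of $A$ induced by an absolute vector norm, arXiv:2104.00072.
12. J. A. Ball, G. J. Groenewald, S. ter Horst, Bounded real lemma and structured singular value versus diagonal scaling: The free noncommutative setting, arXiv:1408.0519.
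13. J. Lindenstrauss, L. Tzafriri, *Classical Banach spaces II*, Springer, 1979.
14. R. R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, G. Weiss, A theory of complex interpolation for families of Banach spaces, *Adv. Math.*, **43** (1982), 203–229.
15. T. Ransford, *Potential theory in the complex plane*, Cambridge University Press, 1995.
16. K. Mahler, An application of Jensen's formula to polynomials, *Mathematika*, **7** (1960), 98–100.
17. N. E. Barabanov, Lyapunov indicator of discrete inclusions I, *Autom. Remote Control*, **49** (1988), 152–157.
18. L. Zalcman, A heuristic principle in complex function theory, *Amer. Math. Monthly*, **82** (1975), 813–817.
19. C. Visser, A generalization of Tchebychef's inequality to polynomials in more than one variable, *Indag. Math.*, **8** (1946), 310–311.
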